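# Nonuniformly sampled nonlinear systems and their continuous-time limits: nonconvergent control laws and critical equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vallarella and Haimovich proved that a locally Lipschitz plant under fast nonuniform sampling has the same exponential stability properties as its continuous-time limit. Their control law is Lipschitz in the state and converges to a Lipschitz feedback as the sampling period vanishes. We show that either hypothesis on the law can be dropped. Without convergence, the correct limit is a differential inclusion. We then treat limits that are asymptotically but not exponentially stable. For $C^1$ data whose only critical eigenvalue is a simple zero, global asymptotic stability of the limit is equivalent to semiglobal asymptotic stability under emulation and under a class of redesigns. For $C^4$ data whose only critical eigenvalues are a simple imaginary pair, and laws with a first-order expansion in the period, an explicit quadratic form decides whether stability is preserved, unless its largest eigenvalue is zero. With such a pair and a single input, the sign of one number, when nonzero, decides whether any consistent law preserves stability.

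*Keywords:* sampled-data systems, nonuniform sampling, differential inclusions, critical cases, control redesign.

## 1. Introduction

A digital controller for a nonlinear plant usually depends on the sampling period, and the exact discrete-time (DT) model of the loop is rarely available. It is therefore useful to know which stability properties can be read from a continuous-time (CT) system obtained by letting the period vanish.

Practical stability survives fast sampling under weak conditions (Nešić et al., 1999). General results on convergence to the equilibrium itself rest on exponential stability, at least locally (Lin, 2020; Proskurnikov, 2020; Vallarella et al., 2021). Outside that setting there are Lyapunov-type sufficient conditions (Karafyllis and Kravaris, 2009; Nešić et al., 2009; Panteley and Postoyan, 2009) and results for homogeneous systems (Grüne, 2000; Bernuau et al., 2017). Discretization can also destroy non-exponential stability, which is one motivation for state-dependent step sizes (Karafyllis and Grüne, 2011).

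The closest work is Vallarella and Haimovich (2022, Theorem 3.5). It proves three equivalences between a nonuniformly sampled loop and its CT limit. All three involve local exponential stability, and all require the control law to be both Lipschitz in the state and consistent with one CT feedback.

This paper extends that theorem in two directions. First, either requirement on the law may be removed while keeping all three equivalences (Theorem 3.1). Second, we go beyond exponential stability in the two basic critical cases, a zero eigenvalue (Theorem 3.2) and an imaginary pair (Theorems 3.3 and 3.4). For a simple zero or a simple pair, the criteria need no Lyapunov function and no nondegeneracy of the nonlinear terms. Theorem 3.4 exhibits an obstruction that, to our knowledge, has not been noticed: some globally stabilizing feedbacks have no consistent implementation that is stable under nonuniform sampling, however small the maximum period.

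**Notation.** The Euclidean norm is $|\cdot|$, the closed ball of radius $r$ about the origin is $\mathbb B_r$, and $\hat z:=z/|z|$. We write $s^+:=\max\{s,0\}$ for real $s$, and $J:=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are the usual ones (Khalil, 2002). The set $\Phi(\tau)$ consists of all sequences $\{T_i\}_{i\ge0}$ in $(0,\tau)$, and $t_k:=\sum_{i<k}T_i$.

## 2. Problem statement

Consider the plant $\dot x=f(x,u)$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. The following is assumed throughout.

**Assumption 2.1.** The map $f$ is locally Lipschitz and $f(0,0)=0$.

A *control law* is any map $U:\mathbb R^n\times(0,\infty)\to\mathbb R^m$. Under zero-order hold it produces the system
$$\dot x(t)=f\big(x(t),U(x_k,T_k)\big),\qquad t\in[t_k,t_{k+1}),\quad x_k:=x(t_k).\tag{1}$$
Let $F^e(x,u,T)$ be the state reached from $x$ at time $T$ under the constant input $u$. The exact DT model of (1) is $\bar F^e_U(x,T):=F^e(x,U(x,T),T)$.

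Apart from item v) below, the next two definitions are those of Vallarella and Haimovich (2022), with no condition imposed at $T=0$. VSR stands for varying sampling rate.

**Definition 2.2.** The model $\bar F^e_U$ is

- i) *semiglobally practically stable* (SPS-VSR) if there is $\beta\in\mathcal{KL}$ such that, for all $M,R>0$, some $\tau>0$ gives $|x_k|\le\beta(|x_0|,t_k)+R$ for all $k$, $|x_0|\le M$ and $\{T_i\}\in\Phi(\tau)$;
- ii) *locally exponentially stable* (LES-VSR) if there are $K,\lambda,R,\tau>0$ such that $|x_k|\le K|x_0|e^{-\lambda t_k}$ for all $k$, $|x_0|\le R$ and $\{T_i\}\in\Phi(\tau)$;
- iii) SLES-VSR if both i) and ii) hold;
- iv) *semiglobally asymptotically stable* (SS-VSR) if i) holds with $R=0$, and SES-VSR if moreover $\beta(s,t)=Kse^{-\lambda t}$;
- v) *unstable-VSR* if for every $\tau>0$ there is $r>0$ such that, from arbitrarily small initial states, suitable sequences in $\Phi(\tau)$ produce a sample outside $\mathbb B_r$.

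An unstable-VSR model is neither SS-VSR nor LES-VSR.

**Definition 2.3.** A law $V$ is *small-time Lipschitz* (StL) if, for each $M$ and all sufficiently small $T$, the maps $V(\cdot,T)$ vanish at the origin and have a common Lipschitz constant on $\mathbb B_M$. A pair $(U,V)$ is *small-time consistent* (StC) if for each $M$ there is $\rho\in\mathcal K_\infty$ such that $|U(x,T)-V(x,T)|\le\rho(T)|x|$ on $\mathbb B_M$ for all sufficiently small $T$.

An StL law need not converge as $T\to0$. For such a law, put $h_T(x):=f(x,V(x,T))$ and consider the inclusions
$$\dot x\in\mathcal H_\tau(x),\qquad \mathcal H_\tau(x):=\overline{\mathrm{co}}\{h_T(x):0<T<\tau\},\qquad \mathcal H_0(x):=\bigcap_{\tau>0}\mathcal H_\tau(x).\tag{2}$$

**Definition 2.4.** A differential equation or inclusion is GAS if all its solutions satisfy $|x(t)|\le\beta(|x(0)|,t)$ for one $\beta\in\mathcal{KL}$. It is GES if $\beta(s,t)=Kse^{-\lambda t}$ is possible, and LES if such an exponential bound holds for all $x(0)$ in some ball $\mathbb B_R$.

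Let $u_c$ be a locally Lipschitz feedback with $u_c(0)=0$. Its *emulation* is $U_c(x,T):=u_c(x)$. We call $U$ an *implementation* of $u_c$ if $(U,U_c)$ is StC. For $V=U_c$, every inclusion in (2) reduces to
$$\dot x=h(x):=f(x,u_c(x)),\tag{3}$$
whose flow is denoted by $H^e(x,T)$.

## 3. Main results

**Theorem 3.1** (Proof in Section 6.1). *Let $V$ be StL and let $(U,V)$ be StC. Then*

- *a) $\bar F^e_U$ is SPS-VSR $\iff$ $\mathcal H_0$ is GAS;*
- *b) $\bar F^e_U$ is LES-VSR $\iff$ $\mathcal H_\tau$ is LES for some $\tau>0$;*
- *c) $\bar F^e_U$ is SLES-VSR $\iff$ $\mathcal H_0$ is GAS and $\mathcal H_\tau$ is LES for some $\tau>0$;*
- *d) $\bar F^e_U$ is SES-VSR $\iff$ $\mathcal H_0$ is GES and $\mathcal H_\tau$ is LES for some $\tau>0$.*

*In a), the same $\beta$ serves on both sides. In b), constants $(K,\lambda,R)$ on either side give $(K',\lambda',R)$ on the other, for any $K'>K$ and $0<\lambda'<\lambda$.*

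Taking $V=U_c$ gives Theorem 3.5 of Vallarella and Haimovich (2022) without the hypothesis that $U$ is StL, so $U$ may be discontinuous. Taking $V=U$ removes their consistency hypothesis instead. Varying the period then acts as a switching signal, and every motion of (2) can be approximated in this way.

In b), $\mathcal H_\tau$ cannot be replaced by $\mathcal H_0$. For $\dot x=u$ and $V(x,T)=-x+2T\,\mathrm{sat}(x/T)$, we have $\mathcal H_0(x)=\{-x\}$, whereas $h_T(x)=x$ for $|x|\le T$.

We turn to loops (3) that are not LES. Suppose that $f$ and $u_c$ are $C^1$ near the origin, and put
$$A:=Dh(0),\qquad B:=D_uf(0,0),\qquad G:=Du_c(0).$$
Eigenvalues of $A$ on the imaginary axis are called *critical*. All others are assumed to have negative real part, as is necessary for GAS. We consider two cases.

- **(Z)** The only critical eigenvalue is $0$, and it is semisimple.
- **(H)** The only critical eigenvalues are a simple pair $\pm i\omega$, $\omega>0$, and $f,u_c$ are $C^4$ near the origin.

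After a linear change of coordinates, $x=(z,y)$ and
$$A=\mathrm{diag}(A_c,A_s),\qquad \langle y,A_sy\rangle\le-\lambda_s|y|^2,\quad\lambda_s>0,$$
with $A_c=0$ in case (Z) and $A_c=\omega J$ in case (H). The component $y$ may be absent. Write $Px:=z$ and $h=(h^z,h^y)$.

In case (Z), the implicit function theorem gives a $C^1$ map $Y$ with $Y(0)=0$ and $h^y(z,Y(z))=0$. The *reduced field* is $g(z):=h^z(z,Y(z))$.

**Theorem 3.2** (Proof in Section 6.2). *Assume (Z). Let $U$ be an implementation of $u_c$ such that, for some $\rho\in\mathcal K_\infty$ and all small $|x|$ and $T$,*
$$|U(x,T)-u_c(x)|\le\rho(T)|h(x)|.\tag{4}$$
*Suppose that either*

- *i) the zero eigenvalue is simple, or*
- *ii) there are $c\in(0,1]$ and a positive definite $C^1$ function $W$ such that $\langle\nabla W,g\rangle\le-c|\nabla W||g|<0$ for all small $z\ne0$.*

*Then (3) is GAS $\iff$ $\bar F^e_U$ is SS-VSR.*

Condition (4) holds for emulation, for the midpoint predictor $u_c(x+\frac T2h(x))$, and for the Heun-based law in the example of Vallarella and Haimovich (2022). StC alone is insufficient, as $\dot x=u$ with $U=-x^3+Tx$ shows.

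Item ii) is the angle condition familiar from descent methods (Absil et al., 2005). It holds, for instance, if $g=g_p+o(|z|^p)$, where $g_p$ is continuous, homogeneous of degree $p$ and asymptotically stable. Indeed, $g_p$ then has a homogeneous $C^1$ strict Lyapunov function (Rosier, 1992).

Some extra condition is needed when the zero eigenvalue is multiple. The planar loop $\dot x=u$, $u_c=|x|^2Jx-|x|^6x$ is GAS, but an emulation step increases $|x|$ whenever $0<|x|^2<T/2$.

In case (H) the answer depends on how the input enters, and not only on $h$. Define
$$B_c:=PB,\qquad G_c:=GP^\top,\qquad \kappa:=\operatorname{tr}(B_cG_c).$$

**Theorem 3.3** (Proof in Section 6.3). *Assume (H). Let $U$ be an implementation of $u_c$ such that, for some matrix $G_1$,*
$$U(x,T)=u_c(x)+TG_1x+o(T|x|)\qquad\text{as }(x,T)\to(0,0).$$
*Define the quadratic form*
$$Q(z):=\big\langle z,\;B_c\big(G_1-\tfrac12GA\big)P^\top z\big\rangle,\qquad z\in\mathbb R^2.$$

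- *a) If $Q$ is negative definite, then (3) is GAS $\iff$ $\bar F^e_U$ is SS-VSR.*
- *b) If $Q$ takes a positive value, then $\bar F^e_U$ is unstable-VSR.*

When a given law fails, one may ask whether a better redesign succeeds.

**Theorem 3.4** (Proof in Section 6.4). *Assume (H), and let (3) be GAS.*

- *a) If $\operatorname{rank}B_c=2$ or $\kappa>0$, then $u_c$ has an StL implementation whose exact model is SS-VSR.*
- *b) If $\operatorname{rank}B_c=1$ and $\kappa<0$, then the exact model of every implementation of $u_c$, continuous or not, is unstable-VSR.*

*In particular, if $m=1$ and $\kappa\neq0$, an SS-VSR implementation exists if and only if $\kappa>0$.*

The laws in a) are explicit. If $\operatorname{rank}B_c=2$, take
$$U(x,T)=u_c(x)+T\big(\tfrac12GA-B_c^\top P\big)x.\tag{5}$$
If $B_c=bv^\top$ with $|b|=1$ and $\kappa>0$, take, for a sufficiently small $\delta>0$,
$$U(x,T)=u_c\big(x+\tfrac T2h(x)\big)-T\psi(z)v,\qquad \psi(z):=\operatorname{sgn}\langle b,z\rangle\,\big(|\langle b,z\rangle|-\delta|z|\big)^+.\tag{6}$$

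The half-period correction in these laws is standard, and so is the existence of a third-order mismatch that a held input cannot in general remove (Grüne et al., 2008). Theorem 3.4 shows that the sign of this mismatch can decide stability.

## 4. Examples

*A law without a limit.* For $\dot x=u$ and $U(x,T)=-(1+a\sin(1/T))x$, all the sets (2) equal $[-1-|a|,-1+|a|]\,x$. By Theorem 3.1, the exact model is SES-VSR if and only if $|a|<1$.

*A plant that cannot be exponentially stabilized.* Consider
$$\dot x_1=x_1x_2,\qquad \dot x_2=u,\qquad u_c(x)=-x_2-x_1^2.$$
If $x_2$ decays exponentially and $x_1(0)\ne0$, then $x_1$ does not tend to zero. No result requiring LES can therefore apply, whatever the feedback.

Along (3), $\frac{d}{dt}|x|^2=-2x_2^2$, and LaSalle's principle gives GAS. Since $A=\mathrm{diag}(0,-1)$, Theorem 3.2 shows that emulation is SS-VSR.

*One limit, two outcomes.* For a real parameter $\kappa$, consider
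$$\dot x_1=x_2,\qquad \dot x_2=-x_1-\kappa x_2+u,\qquad u_c(x)=\kappa x_2-x_2^3.$$
The parameter agrees with the $\kappa$ of Section 3. For every $\kappa$, the CT loop is $\ddot x_1+\dot x_1^3+x_1=0$, which is GAS. Emulation has $Q=\frac\kappa2x_1x_2$, so it is unstable-VSR whenever $\kappa\ne0$. For $\kappa>0$, the law (6) restores SS-VSR. For $\kappa<0$, no implementation does.

The last obstruction is caused by nonuniform sampling. By (14) below, the law (5) gives the one-step Jacobian $e^{AT}-T^2BB^\top+o(T^2)$. Its eigenvalues are nonreal for small $T$, and their product is $1-T^2+o(T^2)$. Thus this law is locally exponentially stabilizing for every sufficiently small *constant* period.

## 5. Conclusions

For Lipschitz sampled-data laws, practical and exponential stability are characterized by the inclusions (2), whether or not the law converges. For $C^1$ loops whose only critical eigenvalue is a simple zero, the correspondence extends to asymptotic stability under (4). For a simple imaginary pair it is governed by $Q$, and the possibility of redesign by $\operatorname{rank}B_c$ and $\kappa$.

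Theorem 3.3 leaves undecided the forms $Q$ that are singular and negative semidefinite. Theorem 3.4 leaves undecided the case $\operatorname{rank}B_c\le1$ with $\kappa=0$. Critical spectra other than (Z) and (H) are not treated.

## 6. Proofs

A sequence in $\Phi(\tau)$ may have a finite sum. Estimates for solutions of (1) are understood on $[0,\sum_iT_i)$. Differential inequalities hold almost everywhere.

### 6.1. Proof of Theorem 3.1

To *truncate at $M$*, we replace the argument $x$ of $f$, $U$ and $V$ by the nearest point of $\mathbb B_M$. This does not affect solutions while they remain in $\mathbb B_M$.

For the truncated data there are $L\ge1$, $\rho\in\mathcal K_\infty$ and $0<\tau_0\le1/(8L)$, with $\rho(\tau_0)\le1$, such that the following holds for $T<\tau_0$. The maps $h_T$ and $f(\cdot,U(\xi,T))$, $\xi\in\mathbb R^n$, are globally $L$-Lipschitz, $h_T(0)=0$, and
$$|f(x,U(x,T))-h_T(x)|\le L\rho(T)|x|.$$

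The support function of $\mathcal H_\tau(x)$ is $\sup_{T<\tau}\langle p,h_T(x)\rangle$, and it decreases to that of $\mathcal H_0(x)$ as $\tau\downarrow0$. Hence, for $0\le\tau\le\tau_0$, the map $\mathcal H_\tau$ has nonempty compact convex values and is $L$-Lipschitz in the Hausdorff distance. By Dini's theorem, $\mathcal H_\tau\to\mathcal H_0$ uniformly.

We use the following form of the theorem of Filippov (1967). If an absolutely continuous arc satisfies $\operatorname{dist}(\dot x,\mathcal H_\tau(x))\le d$ on $[0,S]$, then some solution of $\mathcal H_\tau$ with the same initial state stays within $dSe^{LS}$ of it.

**Lemma 6.1.** *For the truncated data and each $S>0$, there is a function $\eta_S$, with $\eta_S(\tau)\to0$ as $\tau\to0$, such that the following holds for $0<\tau\le\tau_0$.*

*i) With $\theta(\tau):=16L^2\tau+2L\rho(\tau)$, every solution of (1) with $\{T_i\}\in\Phi(\tau)$ satisfies, on $[t_k,t_{k+1}]$,*
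$$|x(t)-x_k|\le4LT_k|x_k|\le\tfrac12|x_k|,\qquad |\dot x-h_{T_k}(x)|\le\theta(\tau)|x|.\tag{7}$$

*ii) For every such solution $x$, there is a solution $\bar x$ of $\mathcal H_\tau$ with*
$$\bar x(0)=x_0,\qquad |x(t)-\bar x(t)|\le\eta_S(\tau)|x_0|\quad\text{for }t\le S.\tag{8}$$

*iii) For every solution $\bar x$ of $\mathcal H_\tau$ on $[0,S]$, there is a sequence in $\Phi(\tau)$ with infinite sum for which (8) holds.*

*Proof.* i) Let $u_k:=U(x_k,T_k)$. Gronwall's inequality gives
$$|x(t)-x_k|\le2T_k|f(x_k,u_k)|.\tag{9}$$
Since $|f(x_k,u_k)|\le2L|x_k|$, the first estimate follows. Therefore $|x_k|\le2|x(t)|$, and
$$|\dot x-h_{T_k}(x)|\le2L|x-x_k|+L\rho(\tau)|x_k|\le\theta(\tau)|x|.$$

ii) Since $\theta\le4L$, we have $|\dot x|\le5L|x|$. Apply Filippov's theorem with $d=\theta(\tau)e^{5LS}|x_0|$.

iii) We apply the extremal aiming rule of Krasovskii and Subbotin (1988), using the sampling period as the control. Let $x_0:=\bar x(0)$. The case $x_0=0$ is trivial. Otherwise put $D:=e^{5LS}|x_0|$, which bounds $|x|$ and $|\bar x|$ on $[0,S]$ for any choice of periods.

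By the Arzelà–Ascoli theorem, there is a finite set $\mathcal T\subset(0,\tau)$ such that each $h_T$, $T<\tau$, is within $\tau D$ on $\mathbb B_D$ of some $h_{T'}$, $T'\in\mathcal T$. Write $e:=x-\bar x$ and $e_k:=e(t_k)$. As long as $t_k\le S$, choose $T_k\in\mathcal T$ to minimize $\langle e_k,h_T(x_k)\rangle$. Afterwards choose $T_k\in\mathcal T$ arbitrarily. Then $\sum_kT_k=\infty$, and for $t_k\le S$,
$$\langle e_k,h_{T_k}(x_k)-q\rangle\le\tau D|e_k|\qquad\text{for all }q\in\mathcal H_\tau(x_k).$$

On $[t_k,t_{k+1}]\cap[0,S]$ we have $|e|\le2D$, $|\dot e|\le6LD$, $|e-e_k|\le6L\tau D$ and $|x-x_k|\le5L\tau D$. Also,
$$|\dot x-h_{T_k}(x_k)|\le(\theta(\tau)+5L^2\tau)D,\qquad \operatorname{dist}(\dot{\bar x},\mathcal H_\tau(x_k))\le L|e|+5L^2\tau D.$$
Consequently, with $C$ depending only on $L$,
$$\begin{aligned}\langle e,\dot e\rangle&=\langle e-e_k,\dot e\rangle+\langle e_k,\dot x-h_{T_k}(x_k)\rangle+\langle e_k,h_{T_k}(x_k)-\dot{\bar x}\rangle\\&\le L|e|^2+C(\tau+\theta(\tau))D^2.\end{aligned}$$
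As $e(0)=0$, this gives $|e|^2\le2CSe^{2LS}(\tau+\theta(\tau))D^2$ on $[0,S]$, which proves iii). ∎

**Lemma 6.2.** *Let $\bar F^e_U$ be SPS-VSR with function $\beta_0$. Suppose there are $r,\tau_1>0$ and $\beta_1\in\mathcal{KL}$ such that*
$$|x_k|\le\beta_1(|x_0|,t_k)\qquad\text{for all }k,\ |x_0|\le r,\ \{T_i\}\in\Phi(\tau_1).\tag{10}$$
*Then $\bar F^e_U$ is SS-VSR. If $\beta_0$ and $\beta_1$ are exponential, it is SES-VSR.*

*Proof.* Given $M$, take $\tau\le\min\{1,\tau_1\}$ for which the practical bound holds with $R=r/2$. By (10), only initial states with $s:=|x_0|\in(r,M]$ need attention. Let $j\le\infty$ be the first index with $|x_j|\le r$.

For $k<j$, we have $\beta_0(s,t_k)>r/2$, and hence $|x_k|\le2\beta_0(s,t_k)$. For $k\ge j$, the inequality $|x_j|\le r<2\beta_0(s,t_{j-1})$ gives
$$|x_k|\le\beta_1\big(2\beta_0(s,t_{j-1}),\,t_k-t_j\big).$$
At least one of $t_{j-1}$ and $t_k-t_j$ is no smaller than $t^\circ:=(t_k-1)^+/2$. Thus, in all cases,
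$$|x_k|\le\beta_1(s,t_k)+2\beta_0(s,t_k)+\beta_1\big(2\beta_0(s,t^\circ),0\big)+\beta_1\big(2\beta_0(s,0),t^\circ\big).$$
This is a $\mathcal{KL}$ bound independent of $M$. It has an exponential majorant when $\beta_0$ and $\beta_1$ are exponential. ∎

*Proof of a).* Let $\bar F^e_U$ be SPS-VSR with function $\beta$, and let $\bar x$ solve $\mathcal H_0$ on $[0,S]$. Truncate at $M>\max|\bar x|$. Since $\bar x$ solves every $\mathcal H_\tau$, Lemma 6.1 iii) provides sampled solutions converging to $\bar x$ uniformly as $\tau\to0$. For small $\tau$, they remain in $\mathbb B_M$ up to time $S$. Apply the practical bound at the last sampling instant in $[0,S]$ and let $\tau\to0$. This gives $|\bar x(S)|\le\beta(|\bar x(0)|,S)+R$ for every $R>0$, which proves GAS.

Conversely, let $\mathcal H_0$ be GAS with function $\beta$, and fix $M_0,R>0$. Choose $0<r\le\min\{M_0,R\}$ and $S\ge1$ such that $\beta(r,0)\le R/2$ and $\beta(M_0,S)\le r/2$. Truncate at $M=\beta(M_0,0)+R$. By (7), the uniform convergence $\mathcal H_\tau\to\mathcal H_0$ and Filippov's theorem, for small $\tau$,
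$$|x(t)|\le\beta(|x_0|,t)+r/2\qquad\text{whenever }|x_0|\le M_0,\ t\le S+1.$$
At the first sampling instant after $S$, the state is in $\mathbb B_r$. Restarting the estimate there, and repeating, keeps the solution in $\mathbb B_R$ from then on. Hence $|x(t)|\le\beta(|x_0|,t)+R\le M$ for all $t$, and the truncation is never active.

*Proof of b).* Suppose either side holds with constants $(K,\lambda,R)$. Truncate at $M=2K'R$, and choose $S\ge1$ with $K'e^{-\lambda t}\le e^{-\lambda't}$ for $t\ge S$.

Assume first that $\mathcal H_{\tau_1}$ is LES. Then so is $\mathcal H_\tau$ for $\tau\le\tau_1$, with the same constants. For small $\tau$, Lemma 6.1 ii) gives $|x(t)|\le K'|x_0|e^{-\lambda t}$ for $|x_0|\le R$ and $t\le S+1$. At the first sampling instant $t_k\ge S$, therefore, $|x_k|\le|x_0|e^{-\lambda't_k}$. Iteration gives $|x(t)|\le K'|x_0|e^{-\lambda't}$ for all $t$.

Assume now that $\bar F^e_U$ is LES-VSR. By (7), for small $\tau$, sampled solutions from $\mathbb B_R$ stay in $\mathbb B_M$ and satisfy
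$$|x(t)|\le(1+4L\tau)e^{\lambda\tau}K|x_0|e^{-\lambda t}.$$
By Lemma 6.1 iii), for one sufficiently small $\tau$, every solution of $\mathcal H_\tau$ from $\mathbb B_R$ satisfies $|\bar x(t)|\le K'|\bar x(0)|e^{-\lambda t}$ on $[0,S]$. Iteration at multiples of $S$ gives LES with constants $(K',\lambda',R)$. In both directions the resulting bounds keep the solutions inside $\mathbb B_M$.

*Proof of c) and d).* Item c) combines a) and b). SES-VSR implies LES-VSR, and also SPS-VSR with an exponential $\beta$. These two properties imply SES-VSR by Lemma 6.2. Since a) preserves $\beta$, item d) follows. ∎

### 6.2. Proof of Theorem 3.2

For any implementation of $u_c$, Theorem 3.1 a) shows that SS-VSR implies GAS of (3), and that GAS implies SPS-VSR. By Lemma 6.2, it remains to derive (10) from GAS. By the usual construction of a $\mathcal{KL}$ bound (Khalil, 2002, Lemma 4.5), it suffices to prove stability and local attractivity, uniformly over initial states and over some $\Phi(\tau_1)$.

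*Step 1: the sampling error is small relative to $h$.* Work near the origin, with $L$ as in Section 6.1 and $\rho$ as in (4). Take $\tau\le\tau_0$ with $L\rho(\tau)\le1$, and put $a:=|h(x_k)|$. By (4), $|f(x_k,u_k)-h(x_k)|\le L\rho(\tau)a\le a$. Then (9) gives $|x(t)-x_k|\le4\tau a$, so $|h(x(t))|\ge a/2$. Moreover, $|\dot x-h(x)|\le(8L\tau+L\rho(\tau))a$. Hence, for any $\eta\in(0,1)$ and all small $\tau$,
$$|\dot x-h(x)|\le\eta|h(x)|.\tag{11}$$
We prove uniform asymptotic stability for all arcs satisfying (11), with a suitable $\eta$.

*Step 2: two phases.* Put $w:=y-Y(z)$ and $\mu:=|g(z)|+|w|$. Note that $DY(0)=0$ and $Dg(0)=0$. Choose $\mathcal N:=\{|z|\le r_0,\ |w|\le r_0\}$ so small that $\|Dh-A\|$, $\|DY\|$ and $\|Dg\|$ are at most $\eta$ there. On $\mathcal N$,
$$|h^z(x)-g(z)|\le\eta|w|,\qquad |h^y(x)-A_sw|\le\eta|w|.$$
Together with (11), this gives
$$|\dot z-g(z)|\le C\eta\mu,\qquad |\dot w-A_sw|\le C\eta\mu,\qquad \Big|\frac{d}{dt}g(z)\Big|\le C\eta\mu,$$
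where $C$ depends only on $\|A_s\|$. Fix $\eta$ with $4C\eta\le\min\{\lambda_s/2,c\}$, taking $c=1$ in case i).

Where $|w|>|g(z)|$, both $|w|$ and $|w|-|g(z)|$ have derivative at most $-\lambda_s|w|/2$, and $|\dot z|\le2|w|$. An arc in $\mathcal N$ therefore has two consecutive phases, either of which may be empty. In the first,
$$|g(z(t))|<|w(t)|\le e^{-\lambda_st/2}|w(0)|,\qquad |z(t)-z(0)|\le4|w(0)|/\lambda_s.\tag{12}$$
In the second,
$$|w|\le|g(z)|\le|z|,\qquad |\dot z-g(z)|\le\tfrac c2|g(z)|.\tag{13}$$

*Step 3: i) and GAS imply ii).* A zero of $g$ gives an equilibrium $(z,Y(z))$ of (3). Thus $g(z)\ne0$ for $0<|z|\le r_0$. Suppose $z$ is scalar and $zg(z)>0$ on one side of the origin. A solution of (3) from $(z_0,Y(z_0))$ on that side starts in the second phase. By (13), $|z|$ increases for as long as the solution stays in $\mathcal N$. For small $z_0$ this contradicts asymptotic stability. Hence $zg(z)<0$ on both sides, and ii) holds with $W=z^2$ and $c=1$.

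*Step 4: conclusion.* We may assume that ii) holds for $0<|z|\le r_0$. In the second phase, it gives $\dot W\le\frac12\langle\nabla W,g\rangle$, which is negative definite. With (12) and (13), this proves uniform stability. In particular, arcs starting near the origin remain in $\mathcal N$.

Fix any neighbourhood of the origin. A sufficiently long first phase reaches it, by (12) and because $g$ vanishes only at $0$. A sufficiently long second phase reaches it by the decrease of $W$. Both durations are bounded independently of the arc. Uniform attractivity now follows from uniform stability. ∎

### 6.3. Proof of Theorem 3.3

Throughout this section (H) holds and $U$ is an implementation of $u_c$. By (7), for every $\eta>0$, sampled solutions satisfy $|\dot x-Ax|\le\eta|x|$ in a sufficiently small ball when $\tau$ is small. Unless stated otherwise, $o(\cdot)$ refers to $(x,T)\to(0,0)$.

We first construct a Lyapunov function whose gradient is almost radial, however slowly (3) converges.

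**Lemma 6.3.** *If (3) is GAS, there are $r_0>0$ and a $C^1$ function $\Lambda$ on $\mathcal C:=\{0<|x|<r_0,\ |y|<|z|\}$ such that*
$$\Lambda(x)=|z|+o(|x|),\qquad \nabla\Lambda(x)=(\hat z,0)+o(1),\qquad \langle\nabla\Lambda,h\rangle<0.$$

*Proof.* We use the smooth reduction theorem (Shilnikov et al., 1998, Section 5.1). For a $C^r$ field, $2\le r<\infty$, whose noncritical eigenvalues are all stable, it provides a local $C^{r-1}$ change of variables, tangent to the identity, that makes the equation for the critical variables independent of the others.

Thus there are a $C^1$ map $\Theta$ and a planar $C^1$ field $\tilde g$, both vanishing at the origin, with
$$D\Theta(0)=P,\qquad D\tilde g(0)=\omega J,\qquad D\Theta(x)h(x)=\tilde g(\Theta(x)).$$
As $\Theta$ is a submersion, the origin is locally asymptotically stable for $\tilde g$.

In polar coordinates $(r,\varphi)$ for $\tilde g$, we have $\dot\varphi=\omega+o(1)$ and $dr/d\varphi=p(r,\varphi)$. Here $p$ is $C^1$ for small $r>0$, with $p=o(r)$ and $\partial_rp=o(1)$ uniformly in $\varphi$. Let $\bar r(s;r,\varphi)$ be the solution of this scalar equation that equals $r$ at $s=\varphi$. Over one revolution, $\bar r=r+o(r)$ and $\partial_r\bar r=1+o(1)$.

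The return map $\Pi_\varphi(r):=\bar r(\varphi+2\pi;r,\varphi)$ is increasing. If $\Pi_\varphi(r)\ge r$, the iterates of $r$ never decrease. Asymptotic stability therefore forces $\Pi_\varphi(r)<r$ for all $\varphi$ and all small $r>0$.

Define the mean radius over the next revolution,
$$\Lambda_0(r,\varphi):=\frac1{2\pi}\int_\varphi^{\varphi+2\pi}\bar r(s;r,\varphi)\,ds.$$
Then $\Lambda_0=r+o(r)$ and $\partial_r\Lambda_0=1+o(1)$. Its derivative along orbits, with respect to the angle, is
$$\partial_\varphi\Lambda_0+p\,\partial_r\Lambda_0=\frac{\Pi_\varphi(r)-r}{2\pi}.$$
This is negative and $o(r)$. Hence $\partial_\varphi\Lambda_0=o(r)$, so the Cartesian gradient of $\Lambda_0$ is the radial unit vector plus $o(1)$. Since $\Theta(x)=z+o(|z|)$ on $\mathcal C$, the function $\Lambda:=\Lambda_0\circ\Theta$ has the required properties. ∎

**Lemma 6.4.** *Let (3) be GAS. Suppose there is $\gamma\in(0,\frac12]$ such that*
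$$\Lambda(\bar F^e_U(x,T))\le\Lambda(H^e(x,T))$$
*whenever $x\neq0$, $|y|\le\gamma|z|$ and $|x|+T$ is sufficiently small. Then $\bar F^e_U$ is SS-VSR.*

*Proof.* As in Section 6.2, it suffices to prove uniform local stability and attractivity. Choose a ball and $\tau$ so small that the hypothesis applies, $|x|/2\le\Lambda(x)\le2|x|$ on $\mathcal C$ within that ball, and $|\dot x-Ax|\le\gamma\lambda_s|x|/8$.

Where $|y|>\gamma|z|$, we have $|x|\le2|y|/\gamma$. Since $A_c$ is skew-symmetric, both $|y|$ and $|y|-\gamma|z|$ have derivative at most $-\lambda_s|y|/2$ there. The cone $|y|\le\gamma|z|$ is therefore forward invariant. Before entering it, a solution satisfies
$$|x(t)|\le(2/\gamma)e^{-\lambda_st/2}|x_0|.$$

By (7), the first sample in the cone has norm at most $3|x_0|/\gamma$. From then on $\Lambda(x_k)$ does not increase. Thus $|x_k|\le12|x_0|/\gamma$ for all $k$. This proves uniform stability and keeps solutions with small initial states in the chosen ball.

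Given $\sigma>0$, consider samples in the cone with $|x_k|\ge\sigma$. The arcs $H^e(x_k,[0,T_k])$ lie in a compact subset of $\mathcal C$ determined by $\sigma$. Hence $\Lambda(x_{k+1})\le\Lambda(x_k)-c_\sigma T_k$ for some $c_\sigma>0$. Together with the decay outside the cone, this bounds uniformly the time for which the samples can remain outside $\mathbb B_\sigma$. Uniform attractivity follows. ∎

**Lemma 6.5.** *Suppose that, for arbitrarily small $T>0$, there is a unit vector $\xi=(\zeta,0)$, possibly depending on $T$, such that*
$$\liminf_{x\to0,\ \hat x\to\xi}\frac{|P\bar F^e_U(x,T)|}{|x|}>1.$$
*Then $\bar F^e_U$ is unstable-VSR.*

*Proof.* We alternate one step of length $T$ with many much shorter steps.

Given $\tau>0$, fix such a $T<\min\{\tau,\tau_0\}$. Choose $\alpha,\delta,r>0$ so that $|P\bar F^e_U(x,T)|\ge(1+2\alpha)|x|$ on
$$\Sigma:=\{0<|x|\le r,\ |\hat x-\xi|\le\delta\}.$$
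Fix $\varepsilon\in(0,1)$ with $6\varepsilon\le\delta$ and $(1-3\varepsilon)(1+2\alpha)\ge1+\alpha$. Choose $S_0>0$ with $e^{-\lambda_sS_0}\le\varepsilon$, and put $S_1:=S_0+2\pi/\omega$. Choose $\eta>0$ with $e^{\eta S_1}-1\le\varepsilon$. Finally, reduce $r$ and take an integer $N>S_1/\tau$ so large that $|\dot x-Ax|\le\eta|x|$ in $\mathbb B_{3r}$ for periods at most $S_1/N$.

Let $x\in\Sigma$ and $x'=(z',y'):=\bar F^e_U(x,T)$. By (7), $|x'|\le\frac32|x|\le\frac32|z'|$. Select $S\in[S_0,S_1]$ with $e^{\omega JS}z'=|z'|\zeta$. Then $\big|e^{AS}x'-|z'|\xi\big|\le\varepsilon|x'|$.

Apply $N$ steps of length $S/N$ from $x'$, and call the result $x''$. Since $\|e^{At}\|\le1$, Gronwall's inequality shows that this arc stays in $\mathbb B_{3r}$ and that $|x''-e^{AS}x'|\le(e^{\eta S}-1)|x'|$. Hence
$$\big|x''-|z'|\xi\big|\le3\varepsilon|z'|.$$
It follows that $|x''|\ge(1+\alpha)|x|$ and that the direction of $x''$ is within $\delta$ of $\xi$. The cycle can be repeated until a sample leaves $\mathbb B_r$. Since $\Sigma$ contains arbitrarily small states, the lemma follows. ∎

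*Proof of Theorem 3.3.* Put $A_1:=B(G_1-\frac12GA)$. Along one sampling step from $x$, we have $x(s)=x+sAx+o(T|x|)$ for $0\le s\le T$. Therefore
$$f(x(s),U(x,T))-h(x(s))=B(TG_1-sGA)x+o(T|x|).$$
Gronwall's inequality gives $x(s)-H^e(x,s)=O(T^2|x|)$. Integrating the last display then yields
$$\bar F^e_U(x,T)=H^e(x,T)+T^2A_1x+o(T^2|x|).\tag{14}$$

a) SS-VSR implies GAS by Theorem 3.1 a). Assume GAS, and let $|y|\le\gamma|z|$ with $\gamma\le\frac12$. Both $H^e(x,T)$ and $\bar F^e_U(x,T)$ equal $x+O(T|x|)$, so the segment between them lies in $\mathcal C$ when $|x|+T$ is small. The mean value theorem gives, for any implementation,
$$\Lambda(\bar F^e_U)-\Lambda(H^e)=\big\langle(\hat z,0)+o(1),\ \bar F^e_U-H^e\big\rangle.\tag{15}$$
By (14), this is at most $T^2|z|\big(Q(\hat z)+\gamma\|A_1\|+o(1)\big)$. For small $\gamma$, Lemma 6.4 applies.

b) Let $|\zeta|=1$ and $Q(\zeta)>0$, and put $\xi:=(\zeta,0)$. Fix a small $T$, and let $x\to0$ with $\hat x\to\xi$. By (14), every limit point of $P\bar F^e_U(x,T)/|x|$ has the form
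$$e^{\omega JT}\zeta+T^2PA_1\xi+o(T^2).$$
Its norm is $1+T^2Q(\zeta)+o(T^2)$, uniformly over the limit points. Lemma 6.5 applies. ∎

### 6.4. Proof of Theorem 3.4

*a)* The laws (5) and (6) are StL implementations of $u_c$, because $u_c$ and $h$ are locally Lipschitz and $\psi$ is Lipschitz with $\psi(0)=0$.

If $\operatorname{rank}B_c=2$, the law (5) has $Q(z)=-|B_c^\top z|^2$, and Theorem 3.3 a) applies. Otherwise, $\kappa>0$ forces $B_c=bv^\top$ with $|b|=1$ and $v\ne0$. In that case $\kappa=v^\top G_cb$.

Consider first the midpoint predictor alone, and put
$$\Delta(x,T):=F^e\big(x,u_c(x+\tfrac T2h(x)),T\big)-H^e(x,T).$$
This map is $C^4$ near $(0,0)$ and vanishes at $x=0$. For each fixed $x$, both terms equal $x+Th+\frac{T^2}2Dh\,h+O(T^3)$. Taylor's formula with integral remainder, applied in $T$ and then in $x$, gives
$$\Delta(x,T)=T^3\big(A_2x+o(|x|)\big).$$
With $A_0:=A-BG$, the matrix $A_2$ is the coefficient of $T^3$ in
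$$D_x\Delta(0,T)=I+\int_0^Te^{A_0s}ds\,\big(A+\tfrac T2BGA\big)-e^{AT}.$$
Thus
$$A_2=\tfrac16A_0^2A+\tfrac14A_0BGA-\tfrac16A^3=\tfrac1{12}ABGA-B\big(\tfrac16GA_0A+\tfrac14GBGA\big).$$

If $\zeta$ is a unit vector orthogonal to $b$, then $\zeta^\top B_c=0$ and $J\zeta=\pm b$. Hence
$$\langle\zeta,PA_2P^\top\zeta\rangle=\frac{\omega^2}{12}\langle\zeta,Jb\rangle\,v^\top G_cJ\zeta=-\frac{\omega^2\kappa}{12}.$$
By continuity, there are $\delta,\gamma\in(0,\frac12]$ such that
$$\langle\hat z,PA_2x\rangle\le-\frac{\omega^2\kappa}{24}|z|\qquad\text{if }|\langle b,\hat z\rangle|\le2\delta\text{ and }|y|\le\gamma|z|.\tag{16}$$

Use this $\delta$ in (6). Since $D_uF^e=T(B+o(1))$ as $(x,u,T)\to0$,
$$\bar F^e_U(x,T)-H^e(x,T)=\Delta(x,T)-T^2\psi(z)\big(Bv+o(1)\big).$$
On the cone $|y|\le\gamma|z|$, (15) becomes
$$\Lambda(\bar F^e_U)-\Lambda(H^e)=T^3\big(\langle\hat z,PA_2x\rangle+o(|z|)\big)-T^2\psi(z)\big(|v|^2\langle b,\hat z\rangle+o(1)\big).$$

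Wherever $\psi(z)\ne0$, the number $\langle b,\hat z\rangle$ has the sign of $\psi(z)$ and modulus greater than $\delta$. For small $|x|+T$, the second term, including its minus sign, is therefore at most $-\frac12\delta|v|^2T^2|\psi(z)|\le0$.

If $|\langle b,\hat z\rangle|\le2\delta$, the first term is negative by (16). Otherwise $|\psi(z)|\ge\delta|z|$, and the second term dominates the first, which is $O(T^3|z|)$. Lemma 6.4 completes the proof of a).

*b)* Again write $B_c=bv^\top$ with $|b|=1$. Let $\zeta_0$ be the unit vector with $J\zeta_0=b$. For small $T>0$, define
$$q(t):=e^{\omega J(t-T/2)}\zeta_0,\qquad \xi:=(q(0),0).$$

Let $U$ be any implementation, and let $x\to0$ with $\hat x\to\xi$. By StC, $U(x,T)/|x|$ is bounded, and each of its limit points $u$ satisfies $|u-G\xi|\le\rho(T)$. Since $F^e(\cdot,\cdot,T)$ is differentiable at the origin, every limit point of $\bar F^e_U(x,T)/|x|$ equals $\chi(T)$ for some such $u$, where
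$$\dot\chi=A\chi+B(u-G\chi),\qquad \chi(0)=\xi.$$

We have $\langle q(t),b\rangle=\sin(\omega(t-T/2))$. As $J$ is skew-symmetric,
$$\frac d{dt}\langle q,P\chi\rangle=\sin\big(\omega(t-T/2)\big)\,v^\top(u-G\chi).$$
The sine has zero integral over $[0,T]$, so constants, including the held input $u$, drop out on integration:
$$\langle q(T),P\chi(T)\rangle=1-\int_0^T\sin\big(\omega(t-T/2)\big)\,v^\top G\big(\chi(t)-\chi(T/2)\big)\,dt.$$

As $T\to0$, we have $\dot\chi=(\omega b,0)+o(1)$, uniformly in $t\in[0,T]$ and in the admissible $u$. Consequently
$$v^\top G\big(\chi(t)-\chi(T/2)\big)=\omega\kappa\,(t-T/2)+o(T),$$
and
$$|P\chi(T)|\ge\langle q(T),P\chi(T)\rangle=1-\frac{\omega^2\kappa}{12}T^3+o(T^3).$$
Since $\kappa<0$, every limit point satisfies $|P\chi(T)|\ge1+\omega^2|\kappa|T^3/24$ for all small $T$. Lemma 6.5 shows that $\bar F^e_U$ is unstable-VSR. ∎

## References

Absil, P.-A., Mahony, R., Andrews, B., 2005. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* 16.

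Bernuau, E., Moulay, E., Coirault, P., 2017. Stability of homogeneous nonlinear systems with sampled-data inputs. *Automatica* 85.

Filippov, A.F., 1967. Classical solutions of differential equations with multi-valued right-hand side. *SIAM J. Control* 5.

Grüne, L., 2000. Homogeneous state feedback stabilization of homogeneous systems. *SIAM J. Control Optim.* 38.

Grüne, L., Worthmann, K., Nešić, D., 2008. Continuous-time controller redesign for digital implementation: a trajectory based approach. *Automatica* 44.

Karafyllis, I., Grüne, L., 2011. Feedback stabilization methods for the numerical solution of ordinary differential equations. *Discrete Contin. Dyn. Syst. B* 16. arXiv:0811.0061.

Karafyllis, I., Kravaris, C., 2009. Global stability results for systems under sampled-data control. *Int. J. Robust Nonlinear Control* 19. arXiv:math/0612233.

Khalil, H.K., 2002. *Nonlinear Systems*, 3rd ed. Prentice Hall.

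Krasovskii, N.N., Subbotin, A.I., 1988. *Game-Theoretical Control Problems*. Springer.

Lin, W., 2020. When is a nonlinear system semiglobally asymptotically stabilizable by digital feedback? *IEEE Trans. Automat. Control* 65.

Nešić, D., Teel, A.R., Carnevale, D., 2009. Explicit computation of the sampling period in emulation of controllers for nonlinear sampled-data systems. *IEEE Trans. Automat. Control* 54.

Nešić, D., Teel, A.R., Kokotović, P.V., 1999. Sufficient conditions for stabilization of sampled-data nonlinear systems via discrete-time approximations. *Systems Control Lett.* 38.

Panteley, E., Postoyan, R., 2009. Semiglobal asymptotic stabilization of a class of nonlinear sampled-data systems using emulated controllers. SciTePress.

Proskurnikov, A.V., 2020. Does sample-time emulation preserve exponential stability? *Proc. 23rd ACM Conf. on Hybrid Systems: Computation and Control*.

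Rosier, L., 1992. Homogeneous Lyapunov function for homogeneous continuous vector field. *Systems Control Lett.* 19.

Shilnikov, L.P., Shilnikov, A.L., Turaev, D.V., Chua, L.O., 1998. *Methods of Qualitative Theory in Nonlinear Dynamics, Part I*. World Scientific.

Vallarella, A.J., Cardone, P., Haimovich, H., 2021. Semiglobal exponential input-to-state stability of sampled-data systems based on approximate discrete-time models. *Automatica* 131.

Vallarella, A.J., Haimovich, H., 2022. On the stability of nonlinear sampled-data systems and their continuous-time limits. arXiv:2202.10549.
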